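# Minimax Label Protection in Two-party Split Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradients exchanged in split learning can reveal private labels. The defense Marvell of Li et al. (2021) minimizes a KL surrogate of the worst-case leak AUC, assuming isotropic Gaussian gradients and Gaussian noise with commuting covariances. We remove all of these restrictions. For arbitrary gradient distributions with finite variance, and for every privacy criterion preserved by post-processing, we determine the least noise power needed by an unbiased perturbation, up to an explicit additive error. The error depends only on how well the gradients concentrate, and its order cannot be improved. In Marvell's model the answer has a closed form, with relative error $O(1/d)$ when the class variances differ. We also treat Gaussian gradients with arbitrary covariances when the noise must be independent of the gradient. With noise power $P$, the optimal leak AUC is $1/2+\Theta(1/P)$, with an exact leading constant, whereas Gaussian noise leaves $1/2+\Omega(1/\sqrt P)$.

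## 1 Introduction

In two-party split learning, one party holds the features and the other holds the labels, as when an advertising platform trains a model on a merchant's purchase records. For each example, the label party returns the gradient of the loss at the cut layer. Li et al. (2021) showed that the length or direction of this gradient can reveal the label almost perfectly.

They proposed choosing zero-mean noise of limited power to minimize the largest AUC attainable by any attack. Their Theorem 1 bounds this AUC through the symmetrized KL divergence, called sumKL. Their Theorem 2, which defines Marvell, minimizes sumKL for isotropic Gaussian gradients over Gaussian noises with commuting covariances. The original minimax problem was left unsolved. Our contributions are as follows.

1. We solve the problem, up to a dimension-free additive error, for **arbitrary gradient distributions, all unbiased perturbations, and every privacy criterion preserved by post-processing**. Leak AUC and sumKL are both covered (Sections 4.1 and 4.2).
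2. For Gaussian gradients, we reduce the solution to a semidefinite program. In Marvell's model it is explicit and costs $O(d)$ operations per example (Section 4.3).
3. We give nearly matching bounds for independent additive noise of arbitrary distribution, with no commutativity assumption (Section 4.4).
4. We find the exact leading term of the minimax leak AUC and show that Gaussian noise has the wrong rate (Section 5).

## 2 Related Work

**Label protection.** After Marvell, the closest defense is GradPerturb (Yang et al., 2022), which randomizes along the line through an example's two possible gradients. It provides differential privacy against a stronger adversary than ours, but has no matching lower bound on noise power. We borrow the idea of randomizing along a line, and choose its endpoints by solving a transport problem. Badanidiyuru et al. (2023) optimize unbiased randomizers of scalar labels under differential privacy.

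**Privacy quantification.** Khajavi and Kuh (2016) and Kang and Hajek (2021) give other bounds on AUC in terms of divergences. We work with AUC directly. Our scalar computations build on the moment bounds of Nishiyama and Sason (2020) and Nishiyama (2022), and on the extremality of randomized response (Kairouz et al., 2016).

**Transport methods.** Couplings are used to hide an attribute by del Barrio et al. (2018) and Kawamoto and Murakami (2019), without an unbiasedness requirement. Bołbotowski and Bouchitté (2024) study the distribution of least variance that dominates two given distributions in convex order. In our terms, that is the case of perfect privacy, which requires equal class means. Our duality and smoothing steps follow the pattern of their work and of Gozlan et al. (2017). The new point is that one such transport problem nearly determines the optimum at every privacy level, although the leak AUC constraint is not convex.

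## 3 Label Leakage under Unbiased Perturbation

### 3.1 Problem Setup

**Gradients.** Class $i\in\{0,1\}$ has proportion $p_i>0$, where $p_0+p_1=1$. Put $p_{\min}=\min(p_0,p_1)$. The gradient $g_i\in\mathbb R^d$ of class $i$ has mean $\mu_i$ and finite covariance $S_i$. Write $\Delta g=\mu_1-\mu_0$, and let $|\cdot|$ be the Euclidean norm.

Our error term uses the *spread constant* (Alon et al., 1998)
$$\sigma_i^2=\sup\{\operatorname{Var}\phi(g_i):\ \phi:\mathbb R^d\to\mathbb R\text{ is 1-Lipschitz}\}.$$
It is at most $\operatorname{tr}S_i$ and at most the Poincaré constant of $g_i$. For a Gaussian it equals $\|S_i\|_{\rm op}$.

**Perturbations.** An *unbiased perturbation* replaces $g_i$ by a random vector $\tilde g_i$ with $\mathbb E[\tilde g_i\mid g_i]=g_i$. We write $Q_i$ for the law of $\tilde g_i$. Following Li et al., its *power* is
$$\mathrm{Pow}=\sum_i p_i\,\mathbb E|\tilde g_i-g_i|^2 .$$
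It uses *independent noise* if $\eta_i=\tilde g_i-g_i$ is independent of $g_i$. Marvell uses independent noise, while the `max_norm` heuristic of the same paper does not.

### 3.2 Threat Model and Privacy Criteria

We keep the threat model of Li et al. The adversary may know $Q_0$ and $Q_1$ and applies any measurable score $r$ to a released gradient. It has no example-level side information. Counting ties as one half, define the *advantage*
$$\mathrm{Adv}(Q_1,Q_0)=2\max_r\mathrm{AUC}(r)-1 .$$

A *privacy criterion* $\mathcal C$ is a class of pairs $(Q_1,Q_0)$ of laws on Euclidean spaces that is closed under applying one Markov kernel to both laws. For $0<\gamma<1$ and $\epsilon>0$, examples are:

- $\mathcal A_\gamma$: the advantage is at most $\gamma$, so every leak AUC is at most $(1+\gamma)/2$;
- $\mathcal K_\epsilon$: $\mathrm{KL}(Q_1\|Q_0)+\mathrm{KL}(Q_0\|Q_1)\le\epsilon$;
- $\mathcal L_\epsilon$: $e^{-\epsilon}Q_0\le Q_1\le e^{\epsilon}Q_0$.

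Let $P^*(\mathcal C)$ be the infimum of the power over unbiased perturbations satisfying $\mathcal C$. Let $P^*_{\rm ind}(\mathcal C)$ be the same infimum over independent noise. These describe the privacy-utility trade-off by giving the power needed for each privacy level.

## 4 Optimal Label Protection Methods

We first treat the case in which the gradient is the label itself. We then reduce the general problem to that case.

### 4.1 Protecting a Single Bit

Define the *bit cost* of a criterion by
$$\lambda(\mathcal C)=\inf\Big\{\sum_i p_i\operatorname{Var}\theta_i:\ \mathbb E\theta_0=0,\ \mathbb E\theta_1=1,\ (\operatorname{law}\theta_1,\operatorname{law}\theta_0)\in\mathcal C\Big\},\tag{1}$$
where $\theta_0,\theta_1$ are real random variables.

**Proposition 1.** *The bit costs of the three criteria are*
$$\lambda(\mathcal A_\gamma)=p_{\min}\frac{1-\gamma}{\gamma},\qquad \lambda(\mathcal L_\epsilon)=\frac{e^\epsilon}{(e^\epsilon-1)^2},$$
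$$\lambda(\mathcal K_\epsilon)=\inf\Big\{\frac{p_1a(1-a)+p_0b(1-b)}{(a-b)^2}:\ 0<b<a<1,\ (a-b)\log\frac{a(1-b)}{b(1-a)}\le\epsilon\Big\}.$$

The proof is in Appendix A.2. For leak AUC with $p_1\le p_0$, an optimal pair is
$$\theta_0=0,\qquad \theta_1=\begin{cases}1/\gamma&\text{with probability }\gamma,\\0&\text{otherwise.}\end{cases}\tag{2}$$

### 4.2 Protecting Arbitrary Gradients

**Transport objective.** For $\lambda\ge0$, define
$$T(\lambda)=\min\Big\{\lambda\,\mathbb E|X_1-X_0|^2+\sum_i p_i\,\mathbb E|X_i-g_i|^2:\ \mathbb E[X_i\mid g_i]=g_i\text{ for }i=0,1\Big\}.\tag{3}$$
The minimum is over joint laws of $(g_0,g_1,X_0,X_1)$ in which $g_0$ and $g_1$ have their given distributions. This is a linear program in the joint law, and its minimum is attained (Lemma 2).

**Perturbation structure.** Fix a minimizer of (3) and a pair that is feasible in (1). For an example with label $i$ and gradient $g$, the *coupled perturbation* does the following.

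1. Draw $(X_0,X_1)$ from its conditional law given $g_i=g$.
2. Draw $\theta_i$ independently.
3. Release $X_0+\theta_i(X_1-X_0)$.

Our main theorem shows that no unbiased perturbation does substantially better.

**Theorem 1.** *Let $g_0,g_1$ have arbitrary distributions with finite second moments. Let $\mathcal C$ be any privacy criterion with finite bit cost $\lambda=\lambda(\mathcal C)$. Then*
$$T(\lambda)-2(\sigma_0^2+\sigma_1^2)\ \le\ P^*(\mathcal C)\ \le\ T(\lambda).$$
*Coupled perturbations satisfy $\mathcal C$ with power arbitrarily close to $T(\lambda)$, and equal to it when the infimum in (1) is attained.*

The proof is in Appendix A.3. The gap has no explicit dependence on the dimension, and none on the class proportions, the class means or the privacy level.

**The error term is necessary.** Take Gaussian gradients with $S_0=S_1=I_d$, $|\Delta g|=1$ and $p_1=1/2$. Their advantage is already $\gamma=2\Phi(1/\sqrt2)-1$, where $\Phi$ is the standard normal distribution function. Hence $P^*(\mathcal A_\gamma)=0$, while $T(\lambda)\ge\lambda|\Delta g|^2>0.46$. So in every dimension, the factor $2$ in Theorem 1 cannot be replaced by $0.23$.

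### 4.3 Gaussian Gradients

**Corollary 1.** *If $g_i\sim\mathcal N(\mu_i,S_i)$, the gap in Theorem 1 is $2(\|S_0\|_{\rm op}+\|S_1\|_{\rm op})$, and*
$$T(\lambda)=\lambda|\Delta g|^2+\min\Big\{\lambda\operatorname{tr}(C_0+C_1-2K)+\sum_ip_i\operatorname{tr}(C_i-S_i):\ \begin{pmatrix}C_0&K\\K^\top&C_1\end{pmatrix}\succeq0,\ C_i\succeq S_i\Big\}.$$
*In Marvell's model, $S_0=uI_d$ and $S_1=vI_d$. If $u\le v$, then*
$$T(\lambda)=\lambda|\Delta g|^2+d\Big[\lambda(\sqrt v-\tau)^2+p_0(\tau^2-u)\Big],\qquad \tau=\max\Big\{\sqrt u,\ \frac{\lambda\sqrt v}{\lambda+p_0}\Big\},$$
*and $0\le T(\lambda)-P^*(\mathcal C)\le2(u+v)$. For $u>v$, exchange the classes.*

The proof is in Appendix A.4. For fixed $\lambda>0$, $p_1$ and $u/v\ne1$, the relative error is $O(1/d)$.

**The resulting algorithm.** For leak AUC with $p_1\le p_0$ and $0<u\le v$, the coupled perturbation needs no numerical solver.

- For a negative example, release $g+\mathcal N(0,(\tau^2-u)I_d)$.
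- For a positive example, set $x=\mu_0+(\tau/\sqrt v)(g-\mu_1)$. Release $x$ with probability $1-\gamma$, and $x+(g-x)/\gamma$ otherwise.

### 4.4 Independent Noise

The lower bound in Theorem 1 applies to independent noise, but the coupled perturbation generally adapts its noise to the gradient. We now impose independence, as Marvell does.

Let $N_i$ be the positive part of the symmetric matrix $S_{1-i}-S_i$, and put $k_i=\operatorname{tr}N_i$. For $a=(a_0,a_1)\in(0,1]^2$, define
$$R(a)=\sum_i\frac{1-a_i}{p_ia_i},\qquad F(\gamma)=\min_{a_0a_1=1-\gamma}\Big\{\frac{|\Delta g|^2}{R(a)}+\sum_ip_ia_ik_i\Big\}.$$
This is a minimization in one variable.

**Theorem 2.** *Let $g_i\sim\mathcal N(\mu_i,S_i)$ with arbitrary covariances, and let $\beta=\max_i\|S_i\|_F$. For $\gamma,\delta>0$ with $\gamma+\delta<1$,*
$$F(\gamma+\delta)-\big(4+2\sqrt{\log(4/\delta)}\big)\beta\ \le\ P^*_{\rm ind}(\mathcal A_\gamma)\ \le\ F(\gamma).$$
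*The upper bound is achieved by noise that, in each class, is a mixture of one Gaussian and one point mass.*

The proof is in Appendix A.5. In Marvell's model, with $\gamma$, $p_1$ and $u/v\ne1$ fixed, $F(\gamma)$ equals the optimum up to relative error $O(\sqrt{\log d/d})$.

## 5 Comparison with Gaussian Noise

Let $\mathrm{AUC}^*(P)$ be the minimax leak AUC at power at most $P$.

**Corollary 2.** *Suppose $\Delta g\ne0$, and put $m=p_{\min}|\Delta g|^2$ and $c=\operatorname{tr}(S_0+S_1)$. For arbitrary gradient distributions and $P>c$,*
$$\frac{m}{2(P+m+c)}\ \le\ \mathrm{AUC}^*(P)-\frac12\ \le\ \frac{m}{2(P+m-c)} .$$
*This holds whether or not the noise is required to be independent. For Gaussian gradients, every independent Gaussian noise of power at most $P$ allows a leak AUC of at least $\Phi\big(\sqrt{m/(P+c)}\big)$.*

The proof is in Appendix A.6. In particular,
$$\mathrm{AUC}^*(P)=\frac12+\frac{p_{\min}|\Delta g|^2}{2P}+O(P^{-2}).$$
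Advantage $\gamma$ therefore needs power $\Theta(1/\gamma)$, whereas Marvell needs $\Omega(1/\gamma^2)$ even in its own model.

**A worked example.** Take $p_1=0.1$, $u=v\le|\Delta g|^2$ and $P=s|\Delta g|^2$. The coupled perturbation has advantage at most $1/(1+10s)$. By Appendix A.6, independent Gaussian noise allows a leak AUC of at least $\Phi((10s+2)^{-1/2})$.

| Worst-case leak AUC | $s=1$ | $s=4$ | $s=16$ |
|---|---|---|---|
| Any independent Gaussian noise, including Marvell | $\ge0.613$ | $\ge0.561$ | $\ge0.531$ |
| Coupled perturbation | $\le0.546$ | $\le0.513$ | $\le0.504$ |

**Choice of criterion.** Leak AUC is an average over examples. The optimal pair (2) exploits this by allowing a $\gamma$ fraction of the minority class to be exposed. If that is unacceptable, Theorem 1 applies equally to $\mathcal L_\epsilon$, which bounds the likelihood ratio of every release.

## 6 Conclusion

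Up to the spread constants of the gradients, optimal label protection separates into a scalar problem determined by the privacy criterion and a transport problem determined by the gradients. This removes the assumptions behind Marvell and improves its rate.

**Open questions and future work.** Our results assume known gradient distributions, and we have not run training experiments. The effect of estimating those distributions from a minibatch remains to be studied. For gradients that concentrate poorly, $\sigma_i^2$ can be comparable to $\operatorname{tr}S_i$, and Theorem 1 is then informative only at larger budgets. It is also open how the answer changes with more than two classes or repeated releases of one example.

## A Appendix

### A.1 Expressing the advantage as a total variation distance

Part (a) below is a form of the standard formula for optimal ranking risk (Clémençon et al., 2008). Part (c) also follows from the inequality of Nishiyama (2022), applied to the product measures in (a).

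**Lemma 1.** *Let $Q_i$ have density $q_i$ with respect to a common measure, and let $\gamma=\mathrm{Adv}(Q_1,Q_0)$.*

*(a) We have*
$$\gamma=\mathrm{TV}(Q_1\otimes Q_0,\,Q_0\otimes Q_1)=1-\iint\min\{q_1(x)q_0(x'),\,q_0(x)q_1(x')\}.$$

*(b) If $Q_i\ge a_iQ$ for $i=0,1$ and a probability measure $Q$, then $\gamma\le1-a_0a_1$.*

*(c) If $\phi$ has mean $m_i$ and finite variance $V_i$ under $Q_i$, then $(1-\gamma)(m_1-m_0)^2\le\gamma(V_0+V_1)$.*

*Proof.* Exchanging $x$ and $x'$ gives
$$2\,\mathrm{AUC}(r)-1=\frac12\iint\operatorname{sgn}\big(r(x)-r(x')\big)\big[q_1(x)q_0(x')-q_0(x)q_1(x')\big],$$
with $\operatorname{sgn}0=0$. This is at most the total variation distance in (a), with equality for $r=q_1/(q_0+q_1)$. This proves (a). It also shows that $\mathcal A_\gamma$ is closed under post-processing.

For (b), both product measures dominate $a_0a_1\,Q\otimes Q$.

For (c), let $M$ be the minimum of the two product measures, and put $\nu=Q_1\otimes Q_0-M$. Then $\nu$ has mass $\gamma$. Since $M$ is symmetric, $\phi(x)-\phi(x')$ integrates to zero against it. By Cauchy–Schwarz and $\nu\le Q_1\otimes Q_0$,
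$$(m_1-m_0)^2=\Big(\int\big(\phi(x)-\phi(x')\big)\,d\nu\Big)^2\le\gamma\big(V_0+V_1+(m_1-m_0)^2\big).\qquad\square$$

### A.2 Proof of Proposition 1

**Leak AUC.** By Lemma 1(c), every feasible pair has $\operatorname{Var}\theta_0+\operatorname{Var}\theta_1\ge(1-\gamma)/\gamma$. This gives the lower bound. The pair (2) is feasible by Lemma 1(b) and attains the bound when $p_1\le p_0$. Otherwise, exchange the classes and replace $\theta$ by $1-\theta$.

**Bounded likelihood ratio.** Let $Q_i$ be the laws of a feasible pair, and put $\alpha=e^\epsilon/(1+e^\epsilon)$. Then
$$U_i=\frac{\alpha Q_i-(1-\alpha)Q_{1-i}}{2\alpha-1}$$
is a probability measure, and $Q_i=\alpha U_i+(1-\alpha)U_{1-i}$. The means of $U_1$ and $U_0$ differ by $1/(2\alpha-1)$. Each $Q_i$ therefore has variance at least
$$\frac{\alpha(1-\alpha)}{(2\alpha-1)^2}=\frac{e^\epsilon}{(e^\epsilon-1)^2}.$$
Equality holds when $U_1$ and $U_0$ are point masses at $\alpha/(2\alpha-1)$ and $-(1-\alpha)/(2\alpha-1)$.

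**SumKL.** A feasible pair is mutually absolutely continuous and has distinct means, so both variances are positive. Theorem 2 of Nishiyama and Sason (2020) states that, among pairs of real laws with prescribed distinct means and prescribed variances, KL divergence is minimized by a pair on a common two-point set.

There is only one two-point pair with these moments. Its support is the zero set of a monic quadratic whose expectation vanishes under both laws. These two linear equations determine the quadratic, and the means then determine the weights. The same pair therefore minimizes KL in both directions, and we may restrict (1) to two-point pairs.

If the upper point has probabilities $a$ and $b$ in classes $1$ and $0$, the two points are $1/(a-b)$ apart. Computing the variances and sumKL gives the stated formula. $\square$

### A.3 Proof and Interpretation of Theorem 1

#### A.3.1 Upper bound

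In the coupled perturbation, $(X_0,X_1)$ has the same law under either label and is independent of $\theta_i$. Hence $Q_i$ is the image of the law of $\theta_i$ under the single kernel $\theta\mapsto\operatorname{law}(X_0+\theta(X_1-X_0))$. It follows that $(Q_1,Q_0)\in\mathcal C$.

Given $(g_i,X_0,X_1)$, the release has mean $X_i$. It is therefore unbiased, and
$$\mathbb E|\tilde g_i-g_i|^2=\mathbb E|X_i-g_i|^2+\operatorname{Var}(\theta_i)\,\mathbb E|X_1-X_0|^2 .$$
Weighting by $p_i$ and taking the infimum in (1) gives $P^*(\mathcal C)\le T(\lambda)$.

Since $T(0)=0$, we assume $\lambda>0$ for the lower bound. Define $\kappa$ by
$$\frac1\kappa=\frac1\lambda+\frac1{p_0}+\frac1{p_1}.$$
Then $\kappa\le p_0p_1$, so $p_i-\kappa\ge p_i^2$. By Cauchy–Schwarz, with equality at suitable points of the segment $[w_0,w_1]$,
$$\min_{x_0,x_1}\Big\{\lambda|x_1-x_0|^2+\sum_ip_i|x_i-w_i|^2\Big\}=\kappa|w_1-w_0|^2.\tag{4}$$

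#### A.3.2 The dual of the transport problem

Put $J(x_0,x_1)=\lambda|x_1-x_0|^2+\sum_ip_i|x_i|^2$. Call a pair $\varphi=(\varphi_0,\varphi_1)$ of convex Lipschitz functions *admissible* if $\varphi_0(x_0)+\varphi_1(x_1)\le J(x_0,x_1)$ everywhere.

**Lemma 2.** *The minimum in (3) is attained, and*
$$T(\lambda)=\sup_{\varphi\text{ admissible}}\ \sum_i\mathbb E\big[\varphi_i(g_i)-p_i|g_i|^2\big].$$

*Proof.* Let $V$ be the supremum of $\sum_i\mathbb E\varphi_i(g_i)$ over admissible pairs. It is finite because the gradients have finite second moments. The objective in (3) equals $\mathbb EJ(X_0,X_1)-\sum_ip_i\mathbb E|g_i|^2$. Conditional Jensen gives $\mathbb EJ(X_0,X_1)\ge V$ for every feasible law. We must find a feasible law with $\mathbb EJ\le V$.

For a probability measure $\pi$ on $\mathbb R^{2d}$ and any convex Lipschitz pair $\varphi$, set
$$L(\pi,\varphi)=\int\big[J(x_0,x_1)-\varphi_0(x_0)-\varphi_1(x_1)\big]d\pi+\sum_i\mathbb E\varphi_i(g_i).$$
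The integrand is continuous and grows quadratically. Hence each set $\{\pi:L(\pi,\varphi)\le t\}$ is weakly compact, and its members have finite second moments. Adding the minimum of the integrand to $\varphi_0$ makes the pair admissible. Thus for every $\varphi$, some point mass $\pi$ has $L(\pi,\varphi)\le V$.

We claim that the compact sets with $t>V$ have the finite intersection property. If not, there are $\varphi^1,\dots,\varphi^n$ and $t>V$ for which the convex set
$$\big\{(L(\pi,\varphi^j))_{j\le n}:\ \pi\text{ has finite second moment}\big\}$$
misses $(-\infty,t]^n$. A separating hyperplane has a nonnegative normal vector. Normalizing it gives a convex combination $\varphi$ of the $\varphi^j$ with $L(\pi,\varphi)\ge t$ for all such $\pi$. This contradicts the preceding paragraph.

By compactness, one $\pi^*$ satisfies $L(\pi^*,\varphi)\le V$ for all $\varphi$. Taking $\varphi=0$ gives $\int J\,d\pi^*\le V$. Taking large multiples of one $\varphi_i$ gives $\mathbb E\varphi_i(g_i)\le\int\varphi_i(x_i)\,d\pi^*$. This extends to all finite convex functions by monotone approximation.

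Strassen's theorem (1965) states that two laws with finite means that are ordered in this way admit a coupling $(g_i,X_i)$ with $\mathbb E[X_i\mid g_i]=g_i$. Gluing these two couplings to $\pi^*$ gives the required law. $\square$

#### A.3.3 A lower bound from separated sets

**Lemma 3.** *Let $W_0,W_1\subset\mathbb R^d$ be nonempty sets at distance $D$. Every unbiased perturbation satisfying $\mathcal C$ has*
$$\mathrm{Pow}\ \ge\ \kappa D^2-\sum_ip_i\,\mathbb E\operatorname{dist}(g_i,W_i)^2 .$$

*Proof.* We may assume the power is finite. For each $w\in W_i$, unbiasedness gives
$$\mathbb E\big[\operatorname{dist}(\tilde g_i,W_i)^2\mid g_i\big]\le\mathbb E\big[|\tilde g_i-w|^2\mid g_i\big]=\mathbb E\big[|\tilde g_i-g_i|^2\mid g_i\big]+|g_i-w|^2 .$$
Take the infimum over a countable dense subset of $W_i$ and integrate. It then suffices to show that $\sum_ip_i\mathbb E\operatorname{dist}(\tilde g_i,W_i)^2\ge\kappa D^2$.

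Let $\phi(z)=\min\{\operatorname{dist}(z,W_0),D\}$ and $m_i=\mathbb E\phi(\tilde g_i)$. We have
$$\sum_ip_i\operatorname{Var}\phi(\tilde g_i)\ge\lambda(m_1-m_0)^2 .$$
Indeed, if $m_1\ne m_0$, the variables $(\phi(\tilde g_i)-m_0)/(m_1-m_0)$ are feasible in (1) by post-processing.

Moreover, $\operatorname{dist}(z,W_0)\ge\phi(z)\ge0$ and $\operatorname{dist}(z,W_1)\ge D-\phi(z)\ge0$. Using (4) in dimension one,
$$\sum_ip_i\mathbb E\operatorname{dist}(\tilde g_i,W_i)^2\ge\lambda(m_1-m_0)^2+p_0m_0^2+p_1(D-m_1)^2\ge\kappa D^2.\qquad\square$$

#### A.3.4 Turning a dual solution into separated sets

**Lemma 4.** *For every admissible $\varphi$, there are nonempty sets $W_0,W_1$ whose distance $D$ satisfies*
$$\kappa D^2-\sum_ip_i\mathbb E\operatorname{dist}(g_i,W_i)^2\ \ge\ \sum_i\mathbb E\big[\varphi_i(g_i)-p_i|g_i|^2\big]-2(\sigma_0^2+\sigma_1^2).$$

*Proof.* **Step 1: change of potentials.** Define
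$$f_i(w)=\inf_x\big\{\varphi_i(x)-p_i|x|^2+p_i|x-w|^2\big\}\in[-\infty,\infty).$$
Admissibility and (4) give
$$f_0(w_0)+f_1(w_1)\le\kappa|w_1-w_0|^2.\tag{5}$$
Given $x$, choose $w$ so that $2p_iw$ is a subgradient of $\varphi_i$ at $x$. The infimum defining $f_i(w)$ is then attained at $x$. Thus $f_i$ is finite somewhere, and
$$h_i(x):=\sup_w\big\{f_i(w)-p_i|x-w|^2\big\}\ \ge\ \varphi_i(x)-p_i|x|^2.\tag{6}$$

Replace $f_1$ by $w\mapsto\inf_{w'}\{\kappa|w-w'|^2-f_0(w')\}$. Then replace $f_0$ in the same way, using the new $f_1$, and redefine $h_i$ accordingly. Neither function decreases, so (5) and (6) still hold. Each $f_i-\kappa|\cdot|^2$ is now an infimum of a nonempty family of affine functions. It is therefore concave and upper semicontinuous.

**Step 2: a quadratic stability bound.** Fix $i$ and put $\Psi_x(w)=f_i(w)-p_i|x-w|^2$. Since $p_i-\kappa\ge p_i^2$, this function is strongly concave. It has a unique maximizer $\omega_i(x)$, and
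$$\Psi_x(w)\le h_i(x)-p_i^2|w-\omega_i(x)|^2\quad\text{for all }w.$$
Let $w=\omega_i(x)$ and $w'=\omega_i(x')$. Then
$$\begin{aligned}0\le h_i(x)-\Psi_x(w')&=\Psi_{x'}(w)-\Psi_{x'}(w')+2p_i\langle x-x',w-w'\rangle\\&\le-p_i^2|w-w'|^2+2p_i|x-x'|\,|w-w'|\\&\le|x-x'|^2 .\end{aligned}\tag{7}$$
The middle line is nonnegative, so $\omega_i$ is Lipschitz. The function $h_i+p_i|\cdot|^2$ is finite and convex, so $h_i$ is continuous. Consequently,
$$H_i(x):=f_i(\omega_i(x))=h_i(x)+p_i|x-\omega_i(x)|^2$$
is continuous.

**Step 3: a median level set.** We use Lévy's classical device of concentration around a median. Let $t_i$ be a median of $H_i(g_i)$, and let $Z_i=\{x:H_i(x)=t_i\}$. This set is nonempty by the intermediate value theorem. Put
$$s_i(x)=\operatorname{sgn}(H_i(x)-t_i)\operatorname{dist}(x,Z_i).$$
This function is 1-Lipschitz, because any segment joining points of opposite sign meets $Z_i$. Zero is a median of $s_i(g_i)$. A mean and a median differ by at most one standard deviation, so
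$$\mathbb E\operatorname{dist}(g_i,Z_i)^2=\operatorname{Var}s_i(g_i)+\big(\mathbb Es_i(g_i)\big)^2\le2\sigma_i^2.\tag{8}$$

**Step 4: the sets.** Let $W_i=\omega_i(Z_i)$. Then $f_i=t_i$ on $W_i$, so (5) gives $\kappa D^2\ge t_0+t_1$. For any $x$ and any $x'\in Z_i$, inequality (7) gives
$$p_i\operatorname{dist}(x,W_i)^2\le p_i|x-\omega_i(x')|^2=t_i-\Psi_x(\omega_i(x'))\le t_i-h_i(x)+|x-x'|^2 .$$
Minimize over $x'\in Z_i$, set $x=g_i$, and apply (6) and (8):
$$p_i\mathbb E\operatorname{dist}(g_i,W_i)^2\le t_i-\mathbb E\big[\varphi_i(g_i)-p_i|g_i|^2\big]+2\sigma_i^2 .$$
Summing over $i$ and using $t_0+t_1\le\kappa D^2$ proves the lemma. $\square$

Apply Lemma 3 to the sets from Lemma 4, and take the supremum over admissible $\varphi$. By Lemma 2, every unbiased perturbation satisfying $\mathcal C$ has power at least $T(\lambda)-2(\sigma_0^2+\sigma_1^2)$. This completes the proof of Theorem 1. $\square$

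**Remark (interpreting the error).** The dual potentials may fluctuate by an amount that grows with $d$. By (7), making them constant costs only the squared distance to a level set. That distance is controlled by the variance of a single Lipschitz function, which is why the dimension disappears.

### A.4 Proof of Corollary 1

In (3), $X_i$ has mean $\mu_i$ and covariance $C_i\succeq S_i$. If $K$ is the cross-covariance of $X_0$ and $X_1$, the objective equals the stated matrix expression.

Conversely, given feasible matrices, take $(X_0,X_1)$ jointly Gaussian with these moments. Each $X_i$ has the law of $g_i$ plus independent $\mathcal N(0,C_i-S_i)$ noise. Gluing gives a feasible law in (3).

In the isotropic case, let $\tau_0\ge\sqrt u$ and $\tau_1\ge\sqrt v$ be the standard deviations of one coordinate of $X_0$ and $X_1$. Apart from the mean term, that coordinate contributes at least
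$$\lambda(\tau_1-\tau_0)^2+p_0(\tau_0^2-u)+p_1(\tau_1^2-v).$$
Replacing each $\tau_i$ by $\min(\tau_i,\sqrt v)$ preserves the constraints and does not increase this expression. So we may take $\tau_1=\sqrt v$, and minimizing the remaining quadratic gives $\tau_0=\tau$.

Equality holds in all coordinates for $X_1=\mu_1+\sqrt v\,\xi$ and $X_0=\mu_0+\tau\xi$, where $\xi\sim\mathcal N(0,I_d)$. $\square$

### A.5 Proof of Theorem 2

**Upper bound.** Fix $a$ with $a_0a_1=1-\gamma$. Write $R=R(a)$ and $x_i=(1-a_i)/(p_ia_iR)$, so that $x_0+x_1=1$. Use the noise
$$\eta_i=\begin{cases}(2i-1)\,\Delta g/(p_iR)&\text{with probability }1-a_i,\\-(2i-1)\,x_i\Delta g+\mathcal N(0,N_i)&\text{with probability }a_i.\end{cases}$$
It has mean zero, and $p_i\mathbb E|\eta_i|^2=x_i|\Delta g|^2/R+p_ia_ik_i$. The total power is therefore the objective defining $F(\gamma)$.

We have $S_0+N_0=S_1+N_1$ and $\mu_0+x_0\Delta g=\mu_1-x_1\Delta g$. So $Q_0$ and $Q_1$ contain the same Gaussian with weights $a_0$ and $a_1$. By Lemma 1(b), the advantage is at most $\gamma$.

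**Lower bound.** Fix independent noise with finite power and advantage at most $\gamma$.

*Step 1: orthogonal directions.* Choose a unit vector $e$ with $\Delta g=|\Delta g|e$. Let $\Pi_i$ be the orthogonal projection onto $\operatorname{range}(N_i)\cap e^\perp$. The vector $e$ and the ranges of $\Pi_0$ and $\Pi_1$ are mutually orthogonal. Intersecting with $e^\perp$ removes at most one dimension, and $\|N_i\|_{\rm op}\le\beta$. Hence
$$\operatorname{tr}\Pi_i(S_{1-i}-S_i)=\operatorname{tr}\Pi_iN_i\ge k_i-\beta.\tag{9}$$

Let $\rho_i(z)=|\Pi_i(z-\mu_0)|^2=|\Pi_i(z-\mu_1)|^2$. We bound its lower tail under $Q_j$ as in Laurent and Massart (2000). Let $\alpha_l$ be the eigenvalues of $\Pi_iS_j\Pi_i$, so that $\sum_l\alpha_l^2\le\beta^2$. Given $\eta_j$, the variable $\rho_i(\tilde g_j)$ is the squared norm of a shifted Gaussian. Shifting can only decrease its Laplace transform, so for $s\ge0$,
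$$\mathbb Ee^{-s\rho_i(\tilde g_j)}\le\prod_l(1+2s\alpha_l)^{-1/2}\le\exp\big(-s\operatorname{tr}\Pi_iS_j+s^2\beta^2\big).$$
Chernoff's bound and integration over $t\ge0$ give
$$Q_j\big(\rho_i<\operatorname{tr}\Pi_iS_j-t\big)\le e^{-t^2/(4\beta^2)},\qquad\mathbb E\big(\operatorname{tr}\Pi_iS_j-\rho_i(\tilde g_j)\big)_+\le\sqrt\pi\,\beta.\tag{10}$$
If $\beta=0$, both left sides vanish.

*Step 2: the cost of the covariance difference.* Set $t=2\beta\sqrt{\log(4/\delta)}$ and
$$E_i=\{\rho_i<\operatorname{tr}\Pi_iS_{1-i}-t\},\qquad\Omega=(E_0\cup E_1)^c,\qquad b_i=Q_i(\Omega).$$
By (10), $Q_{1-i}(E_i)\le\delta/4$. Using (9) on $\Omega$ and the second part of (10) on its complement,
$$\mathbb E|\Pi_i\eta_i|^2=\mathbb E\rho_i(\tilde g_i)-\operatorname{tr}\Pi_iS_i\ge b_i(k_i-\beta-t)-\sqrt\pi\beta\ge b_ik_i-3\beta-t.\tag{11}$$

*Step 3: the privacy constraint on $\Omega$.* In the integral of Lemma 1(a), each of the four regions $\{x\in E_i\}$ and $\{x'\in E_i\}$ contributes at most $Q_{1-i}(E_i)\le\delta/4$. So $\Omega\times\Omega$ contributes at least $1-\gamma-\delta>0$. In particular $b_0,b_1>0$. If $\gamma'$ is the advantage of the two laws conditioned on $\Omega$, this says
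$$b_0b_1(1-\gamma')\ge1-\gamma-\delta.\tag{12}$$

*Step 4: the cost of the mean difference.* Let $m_i$ and $V_i$ be the mean and variance of $\langle e,\tilde g_i\rangle$. Let $m_i'$ and $V_i'$ be the same quantities conditioned on $\Omega$. Choose $j$ to minimize $p_jb_j$. The law of total variance gives $V_i\ge b_iV_i'$ and
$$(m_i-m_i')^2\le\frac{1-b_i}{p_ib_i}\cdot p_i(V_i-b_iV_i').$$
Lemma 1(c), applied to the conditioned laws, gives
$$(m_1'-m_0')^2\le\frac{\gamma'}{(1-\gamma')p_jb_j}\sum_ip_ib_iV_i'.$$
Now $|\Delta g|=(m_1-m_1')+(m_1'-m_0')+(m_0'-m_0)$. By Cauchy–Schwarz,
$$|\Delta g|^2\le\Big(R(b)+\frac{\gamma'}{(1-\gamma')p_jb_j}\Big)\sum_ip_iV_i=R(b')\sum_ip_iV_i,$$
where $b'$ is obtained from $b$ by multiplying $b_j$ by $1-\gamma'$.

By (12), there is $a\le b'$, coordinatewise, with $a_0a_1=1-\gamma-\delta$. Then $R(a)\ge R(b')$ and $R(a)>0$. Since $V_i\le\beta+\mathbb E\langle e,\eta_i\rangle^2$,
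$$\sum_ip_i\mathbb E\langle e,\eta_i\rangle^2\ge\frac{|\Delta g|^2}{R(a)}-\beta.\tag{13}$$

Finally, $|\eta_i|^2\ge\langle e,\eta_i\rangle^2+|\Pi_i\eta_i|^2$ and $b_i\ge a_i$. Combining (11) and (13) gives $\mathrm{Pow}\ge F(\gamma+\delta)-4\beta-t$. $\square$

**Remark (relative error).** Fix $\gamma$ and $p_1$. A feasible point for $F(\gamma+\delta)$ can be made feasible for $F(\gamma)$ by increasing its coordinates by factors $1+O(\delta)$. This changes $R$ by $O(\delta)$, and $R\ge\gamma$ throughout. Hence $F(\gamma+\delta)\ge(1-O(\delta))F(\gamma)$. In Marvell's model, $F(\gamma)\ge p_{\min}(1-\gamma)d|u-v|$ and $\beta=\sqrt d\max(u,v)$. Taking $\delta=d^{-1/2}$ gives the relative error stated in Section 4.4.

### A.6 Proof of Corollary 2

Let $e=\Delta g/|\Delta g|$ and $V_i=\operatorname{Var}\langle e,\tilde g_i\rangle$. Any unbiased perturbation of power at most $P$ has
$$V_0+V_1\le e^\top(S_0+S_1)e+\frac{P}{p_{\min}}\le\frac{P+c}{p_{\min}}.\tag{14}$$
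By Lemma 1(c), its advantage is at least $m/(P+m+c)$.

For the upper bound, take $g_0$ and $g_1$ independent and set $X_i=g_i+g_{1-i}-\mu_{1-i}$. This is feasible in (3), and $X_1-X_0=\Delta g$. The argument of Appendix A.3.1 applies to any feasible law. Here it adds the noise
$$\eta_i=g_{1-i}-\mu_{1-i}+(\theta_i-i)\Delta g,$$
which is independent of $g_i$. With an optimal pair for $\mathcal A_\gamma$, the power is at most $m(1-\gamma)/\gamma+c$. This equals $P$ for $\gamma=m/(P+m-c)$.

With Gaussian gradients and independent Gaussian noise, the score $\langle e,\cdot\rangle$ has AUC $\Phi\big(|\Delta g|/\sqrt{V_0+V_1}\big)$. The last claim follows from (14). The first inequality in (14) gives the Gaussian row of the table in Section 5. $\square$
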